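# The size of smallest unsatisfiable k-CNFs with bounded occurrence, for large k

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mu(k,s)$ be the least number of clauses in an unsatisfiable $k$-CNF in which every variable occurs at most $s$ times. It is finite only above a threshold $f(k)\sim 2^{k+1}/(ek)$, and it is never below $2^k$. Zhang, Peitl, and Szeider determined it for $k=3$. We show that, as $k\to\infty$, we have $\mu(k,s)=\Theta(2^k)$ if and only if $\liminf s/f(k)>1$. For $s=O(f(k))$, the earlier constructions are larger by a factor exponential in $k$. We further show that $\mu(k,s)=(1+o(1))2^k$ if $s/f(k)\to\infty$, and that $\mu(k,s)=2^k$ once $s$ exceeds $f(k)$ by a suitable factor $k^{o(1)}$.

For formulas with at most one positive and $q$ negative occurrences per variable, the smallest size is exactly $\lfloor e\,k!\rfloor$ whenever $k\ge 2$ and $q\ge\lfloor e\,(k-1)!\rfloor$. We disprove the conjecture that for every $q>f(k)$ the smallest size is attained at deficiency one. It fails for $k=14$, and by an unbounded factor as $k$ grows.

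## 1 Introduction

In a *$(k,s)$-formula*, all clauses consist of exactly $k$ literals and no variable appears in more than $s$ clauses. In a *$(k,p,q)$-formula*, each variable instead has at most $p$ positive and at most $q$ negative occurrences. Let $f(k)$ be the largest $s$ for which all $(k,s)$-formulas are satisfiable. Tovey [12] proved $f(3)=3$. Kratochvíl, Savický, and Tuza [8] showed that, for $k\ge3$, satisfiability is NP-complete already for $s=f(k)+1$. After upper bounds by Savický and Sgall [9], Hoory and Szeider [7], and Gebauer [4], the threshold was located asymptotically by Gebauer, Szabó, and Tardos [5]:
$$f(k)=(1+o(1))\,s_k,\qquad\text{where } s_k:=\frac{2^{k+1}}{ek}.$$

Zhang, Peitl, and Szeider [13] asked how small an unsatisfiable formula above the threshold can be. Write $\mu(k,s)$ and $\mu(k,p,q)$ for the least number of clauses, or $\infty$ if there is no such formula. With the help of exhaustive search they found all values for $k=3$, and they proved $\mu(4,5)\le 235$. They left $k\geq 4$ open. They also conjectured that, for all $k\ge3$ and $q\ge f(k)+1$, the value $\mu(k,1,q)$ is attained in $\mathrm{MU}(1)$, the class of minimally unsatisfiable formulas with one more clause than variables.

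For general $k$, counting gives $\mu(k,s)\ge 2^k$. Savický and Sgall [9] attain this bound with $s=O(2^k/k^{0.26})$, and we know of no better exponent. The formulas of [4, 5] reach $s=O(2^k/k)$, but they lie in $\mathrm{MU}(1)$. This forces $2^{(1+\Omega(1))k}$ clauses (Lemma 6; see [5, Section 7] for a discussion of their size). So near the threshold the known bounds differ by an exponential factor.

### Contribution

We close this gap for every $s\ge(1+\varepsilon)f(k)$, where $\varepsilon>0$ is fixed. Table 1 gives an overview. Logarithms are binary.

*Table 1: The value of $\mu(k,s)$ as $k\to\infty$, with $\varepsilon>0$ fixed and $C$ an absolute constant.*

| $s/f(k)$ | $\le 1$ | $1+o(1)$ | $\ge 1+\varepsilon$ | $\to\infty$ | $\ge 2^{C\sqrt{\log k\log\log k}}$ |
|---|---|---|---|---|---|
| $\mu(k,s)$ | $\infty$ | $\omega(2^k)$ | $\Theta(2^k)$ | $(1+o(1))2^k$ | $2^k$ |

Our constructions bound the occurrences of each literal. They apply to both models, because $\mu(k,s)\le\mu(k,p,p)$ for $s\geq 2p$ and $\mu(k,p,q)\le\mu(k,p,p)$ for $q\ge p$.

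**Smallest formulas near the threshold.**

**Theorem 1.**

(a) *For every $\varepsilon>0$ there is a $K$ such that, for all sufficiently large $k$, we have $\mu(k,s)\le K2^k$ if $s\ge(1+\varepsilon)s_k$, and $\mu(k,p,p)\le K2^k$ if $2p\ge(1+\varepsilon)s_k$.*

(b) *If $k\ge3$, $\varepsilon\ge0$ and $s\le(1+\varepsilon)s_k$, then $\mu(k,s)\ge 2^k/\big(e(\varepsilon+e2^{-k})\big)$.*

Thus a sequence $s=s(k)$ satisfies $\mu(k,s)=O(2^k)$ exactly when $\liminf s/f(k)>1$.

**Reaching the counting bound.**

**Theorem 2.** *If $k\ge16$, $t\ge16$ and $p\ge t\,2^k/k$, then $\mu(k,p,p)\le(1+2e^{-t/32})2^k$.*

**Theorem 3.** *There is a constant $C$ such that $\mu(k,p,p)=2^k$ for all sufficiently large $k$ and all $p\ge 2^{C\sqrt{\log k\log\log k}}\cdot 2^k/k$.*

Theorem 3 raises the exponent $0.26$ of [9] to $1-o(1)$. No exponent above $1$ is possible, since $f(k)=\Theta(2^k/k)$.

**One positive occurrence.** Let $\mu_1(k,1,q)$ be the least size of a $(k,1,q)$-formula in $\mathrm{MU}(1)$.

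**Theorem 4.**

(a) *For all $k\ge2$ and all $q$, we have $\mu(k,1,q)\ge\lfloor e\,k!\rfloor$, with equality if $q\ge\lfloor e\,(k-1)!\rfloor$.*

(b) *There is a $q>f(14)$ with $\mu(14,1,q)<\mu_1(14,1,q)$.*

(c) *For $q=\lfloor (k-1)!/k^{1/3}\rfloor$ and $k\to\infty$, we have $\mu(k,1,q)=(e+o(1))\,k!$, whereas $\mu_1(k,1,q)=\Omega(k!\log k/\log\log k)$.*

Part (a) extends the computed values $\mu(3,1,q)=16$ for $q\ge5$ of [13] to every $k$. For example, $\mu(4,1,q)=65$ for $q\ge16$. Parts (b) and (c) refute the conjecture of [13]. None of our proofs uses a computer. We do not improve the bound on $\mu(4,5)$.

**Sources of the methods.** Benjamini, Schramm, and Wilson [2] used cycles in the wrapped extended butterfly to define functions that can be evaluated while each bit is rarely read. We use their graph and their idea of coalescing paths. Building formulas in stages, each helping to shorten clauses in the next, is familiar from [7]. In Theorem 3 we iterate a composition and track the widths of different kinds of certificates separately, as Ambainis, Kokainis, and Kothari [1] do. Theorem 1(b) combines the biased assignment of [5] with a convexity argument of Harvey and Vondrák [6].

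**Structure of the paper.** Section 2 fixes notation. Section 3 gives the basic construction and proves Theorem 2. Section 4 proves Theorems 1 and 3, and Section 5 proves Theorem 4.

## 2 Preliminaries

**Cubes and covers.** A *cube* is a set of literals with no complementary pair. It *covers* the assignments that make all its literals true. A *family* is a finite multiset of cubes. It is a *cover* if every assignment is covered at least once, and a *partition* if every assignment is covered exactly once. We identify a leaf of a decision tree with the cube of answers leading to it.

The *width* $\operatorname{wd}(A)$ of a family $A$ is the largest size of its cubes. Its *weight*, and the *load* of a literal $\ell$, are
$$w(A)=\sum_{Q\in A}2^{-|Q|},\qquad \lambda_A(\ell)=\sum_{Q\in A,\ \ell\in Q}2^{-|Q|}.$$
The load of $A$ is $\lambda(A)=\max_\ell\lambda_A(\ell)$. Variables *private* to an object are new variables introduced for that object alone.

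**Lemma 5.** *Let $A$ be a cover by nonempty cubes with $\operatorname{wd}(A)\le k$. Then $\mu(k,p,p)\le 2^kw(A)$ for every $p\ge2^k\lambda(A)$.*

*Proof.* Give each $Q\in A$ a set of $k-|Q|$ private variables, and replace $Q$ by all its extensions to them. This gives a cover by $2^kw(A)$ cubes of size $k$. An old literal lies in at most $2^k\lambda(A)$ of them. A literal private to $Q$ lies in at most $2^{k-|Q|}\le2^k\lambda(A)$. Negating all literals turns the cubes into the clauses of an unsatisfiable formula. ∎

**Deficiency one.** We use the following characterization [3], in which $\square$ is the empty clause. A formula is in $\mathrm{MU}(1)$ if and only if it is $\{\square\}$ or arises by *disjunctive splitting* from two variable-disjoint formulas $F_1,F_2\in\mathrm{MU}(1)$. This means adding a new variable positively to one or more clauses of $F_1$, adding it negatively to one or more clauses of $F_2$, and taking the union.

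**Lemma 6.** *A $(k,s)$-formula in $\mathrm{MU}(1)$ has at least $2^{k-1+J}$ clauses, where $J=\lfloor 2^{k-2}/s\rfloor$.*

*Proof.* Repeated splitting gives a binary tree with the variables as inner nodes and the clauses as leaves. The variables of a clause are among its ancestors. A clause at depth $k+j$ therefore contains one of the fewer than $2^{j+1}$ variables of depth at most $j$. So each depth contributes at most $2s/2^k$ to $\sum_{\text{leaves}}2^{-\text{depth}}=1$, and depths below $k$ contribute nothing. Hence the leaves of depth at least $k+J$ contribute at least $1/2$. ∎

## 3 Basic construction

### 3.1 Complements

A *complement* of a family $A$ is a list $T=(T_1,\dots,T_N)$ of families, where $N$ is a power of two, such that $A\cup T_i$ is a cover for every $i$. We define $w(T)$ and $\lambda_T(\ell)$ as the averages of $w(T_i)$ and $\lambda_{T_i}(\ell)$ over $i$. We put
$$\lambda(T)=\max_\ell\lambda_T(\ell),\qquad \operatorname{wd}(T)=\log N+\max_i\operatorname{wd}(T_i).$$

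A complement of small weight lets us scale down the load of another family. Let $B$ be a family of nonempty cubes that shares no variable with $A$ or $T$. For each $Q\in B$ take $\log N$ private variables, and let $S_{Q,1},\dots,S_{Q,N}$ be the cubes that assign all of them. Define
$$B\otimes T=\{\,Q\cup S_{Q,i}\cup Q' : Q\in B,\ 1\le i\le N,\ Q'\in T_i\,\}.$$

**Lemma 7.** *The family $B\otimes T$ covers every assignment that is covered by $B$ but not by $A$. It has width at most $\operatorname{wd}(B)+\operatorname{wd}(T)$ and weight $w(B)w(T)$. Literals on variables of $T$ have load at most $w(B)\lambda(T)$. All other literals have load at most $\lambda(B)w(T)$.*

*Proof.* Such an assignment is covered by some $Q\in B$, by some $S_{Q,i}$, and then by some $Q'\in T_i$. The remaining claims follow by summing the weights $2^{-|Q|}N^{-1}2^{-|Q'|}$. For the literals private to $Q$, use $2^{-|Q|}\le\lambda(B)$. ∎

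### 3.2 Cycles in the butterfly

Let $H=2^h$ and let $W>h$ be a power of two. Take the vertex set $\mathbb Z_W\times\{0,1\}^h$, with a variable $x_v$ for each vertex $v$. Each vertex $v=(t,u_1\dots u_h)$ has two outgoing arcs, one for each literal of $x_v$. An assignment *selects* the arc to $(t+1,u_2\dots u_hx_v)$. For $h=0$ the two arcs are parallel.

By a *cycle* we always mean a closed walk of length exactly $W$. Cycles correspond to words $z\in\{0,1\}^{\mathbb Z_W}$: the cycle of $z$ is selected when $x_{(t,z_{t-h}\dots z_{t-1})}=z_t$ for all $t$. Let $A(H,W)$ be the family of these $2^W$ cubes. A literal prescribes $h+1$ letters of $z$, so
$$A(H,W)\text{ has width }W,\text{ weight }1,\text{ and load }1/(2H).$$
The family $A(1,W)$ is a cover.

Take a uniformly random assignment and a uniformly random vertex $v_0$, and follow the selected arcs. Up to and including the first repetition of a vertex, this walk has the same distribution as the *free walk*
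$$v_i=(t_0+i,\ b_{i-h+1}\dots b_i),\qquad i\ge0,$$
where $t_0\in\mathbb Z_W$ and the bits $b_i$ for $i>-h$ are uniform and independent. Each vertex of the free walk is uniformly distributed.

**Lemma 8.** *For $h\ge1$, the family $A(H,W)$ has a complement $T$ with*
$$\operatorname{wd}(T)\le2W+\log(WH),\qquad w(T)\le e^{-W/(2H)},\qquad\lambda(T)\le e^{-W/(2H)}/H.$$

*Proof.* For each of the $WH$ vertices $v$, let $T_v$ consist of the cubes that select a path on $2W$ distinct vertices starting at $v$. Among the first $2W$ vertices of a walk, a repetition can only occur at distance $W$, and then it closes a cycle. So $T=(T_v)_v$ is a complement of the stated width.

The weight $w(T)$ is the probability that $v_0,\dots,v_{2W-1}$ are distinct in the free walk. The $W+h-1$ bits $c_i=b_i\oplus b_{i+W}$, for $-h<i<W$, are uniform and independent. The vertices are distinct exactly when $c$ has no run of $h$ zeros.

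Let $\rho_n$ be the probability that $n$ random bits have no such run. Then $\rho_h=1-1/H$. For $n>h$, the probability that the first run is completed at position $n$ is
$$\rho_{n-1}-\rho_n=\frac{\rho_{n-h-1}}{2H}\ge\frac{\rho_{n-1}}{2H}.$$
Hence $w(T)=\rho_{W+h-1}\le(1-\frac1{2H})^W\le e^{-W/(2H)}$.

The free walk uses a given arc at a given step with probability $1/(2WH)$. This event prescribes $t_0$ and $h+1$ consecutive bits of $b$. Those bits lie in different residue classes modulo $W$, so conditioning on the event leaves $c$ uniform. Summing over fewer than $2W$ steps gives $\lambda(T)\le w(T)/H$. ∎

### 3.3 A cascade of butterflies

**Lemma 9.** *Let $W\ge4$ and $1\le r\le W/2$ be powers of two. There is a cover by nonempty cubes with width at most $4W$, weight at most $1+2e^{-r}$, and load at most $2r/W$.*

*Proof.* Put $r_j=2^jr$ and $H_j=W/(2r_j)$ for $0\le j\le n$, where $H_n=1$. Take the families $A_j=A(H_j,W)$ on disjoint sets of variables. For $j<n$, let $T^j$ be the complement of $A_j$ from Lemma 8. Define
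$$G=A_0\cup\bigcup_{j=1}^n A_j\otimes T^{j-1}.$$
Since $A_n$ is a cover, each assignment is covered by $A_j$ for some least $j$. If $j\geq1$, then $A_j\otimes T^{j-1}$ covers it by Lemma 7. So $G$ is a cover. Its width is at most $3W+2\log W\le4W$, and its weight is at most $1+\sum_je^{-r_j}\le1+2e^{-r}$.

A literal of $A_0$ has load $r/W$ in $A_0$. For $j\ge1$, the literals of $A_j$ and the private literals have load at most $(r_j/W)e^{-r_j/2}\le1/W$ in $A_j\otimes T^{j-1}$. The only further load on a literal of $A_j$ comes from $A_{j+1}\otimes T^j$, and it is at most $(2r_j/W)e^{-r_j}\le1/W$. Thus $\lambda(G)\le(r+1)/W$. ∎

*Proof of Theorem 2.* If $t>k$, take all $2^k$ clauses on $k$ variables. Otherwise choose powers of two $W\in(k/8,k/4]$ and $r\in(t/32,t/16]$. Lemma 9 gives a cover with width at most $k$, weight at most $1+2e^{-t/32}$, and load at most $t/k$. Apply Lemma 5. ∎

## 4 Compound constructions

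### 4.1 Approaching the threshold

For the sharp constant, the complement must use nearly all of the width $k$. We therefore take short cycles and search for them in several butterflies.

**Lemma 10.** *Fix $a>0$ and $0<\eta<1/5$. For all large $k$ there is a family $B$ of nonempty cubes with a complement $T$ such that*
$$\operatorname{wd}(B)\le\eta k/2,\qquad w(B)=O(1),\qquad\lambda(B)\le a/k, \tag{1}$$
$$\operatorname{wd}(T)\le(1-\eta)k,\qquad w(T)\le e^{-(1-5\eta)a},\qquad\lambda(T)=O(1/k).$$
*The implied constants depend only on $a$ and $\eta$.*

*Proof.* Put $L=\lceil1/\eta\rceil$ and $g=\lceil\log(2/\eta)\rceil$. Let $H=2^h$ lie in $(k/(4a),k/(2a)]$. Let $\theta$ be $2aH/k\in(1/2,1]$ rounded down to a multiple of $2^{-g}$. Then
$$(1-\eta)\frac ak\le\frac\theta{2H}\le\frac ak.$$
Let $W$ be the largest power of two not exceeding $\min\{\eta H/L^2,\ \eta k/(2L)\}$, and put $J=\lfloor(1-3\eta/2)k/(LW)\rfloor$. Then $W=\Theta(k)$, so $W>h$ for large $k$. Also $J=O(1)$ and $JLW\ge(1-2\eta)k$.

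Take $J$ variable-disjoint copies of $A(H,W)$. Give each cycle $g$ private variables, and replace its cube by $\theta2^g$ of the $2^g$ extensions to them. The result is $B$. It has width $W+g$ and weight $\theta J$. Its literals have load $\theta/(2H)$, or at most $2^{-W}$ if they are private. This proves (1).

For each of the $(WH)^J$ choices $\sigma$ of one start vertex per copy, define a decision tree. In each copy it follows the selected arcs until a vertex repeats or $LW$ steps have been made. If the walk stops with $v_i=v_{i-W}$, it has found a cycle. The tree then reads the private variables of that cycle, and the copy *succeeds* if they give one of the chosen extensions. Let $T_\sigma$ consist of the leaves at which no copy succeeds.

The list $T=(T_\sigma)_\sigma$ is a complement of $B$. Its width is at most $J(LW+g+\log(WH))\le(1-\eta)k$ for large $k$. For a random $\sigma$ and a random assignment, a variable $x_v$ is read with probability at most $LW/(WH)=O(1/k)$. A private variable is read with probability at most $2^{-W}$. So $\lambda(T)=O(1/k)$.

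It remains to bound the probability that a given copy succeeds. Consider the free walk. For $W<i\le LW$, let $E_i$ be the event
$$b_{i-j}=b_{i-j-W}\quad(0\le j<h),\qquad b_{i-h}\ne b_{i-h-W}.$$
It has probability $1/(2H)$ and implies $v_i=v_{i-W}$. We claim that
$$\Pr[v_{i'}=v_{i''}\mid E_i]\le1/H\qquad\text{for }0\le i'<i''<i\text{ with }i'\equiv i''\pmod W.$$

The event $v_{i'}=v_{i''}$ is the system of equations $b_{i''-j}=b_{i'-j}$ for $0\le j<h$. In this system and in $E_i$, each equation over $\mathbb F_2$ links two positions of one residue class modulo $W$. Each system has at most one equation per class. The two events are therefore independent unless both systems link the same pair of positions. In that case $i''-i'=W$ and $i-h\le i''<i$. The second system then contains $b_{i-h}=b_{i-h-W}$, which contradicts $E_i$. This proves the claim.

There are at most $L^2W\le\eta H$ such pairs $(i',i'')$. So, given $E_i$, the first repetition occurs at time $i$ with probability at least $1-\eta$. These outcomes are disjoint for different $i$. A copy therefore succeeds with probability at least
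$$\theta\,(L-1)W\,\frac{1-\eta}{2H}\ge(1-\eta)^3\,\frac{LWa}k .$$
The copies are independent, so $w(T)\le\exp\big(-(1-\eta)^3(1-2\eta)a\big)\le e^{-(1-5\eta)a}$. ∎

Now fix $c>1/e$, and choose $\eta\in(0,1/5)$ with $(1-5\eta)c>1/e$. Call a number $\gamma>0$ *admissible* if for all large $k$ there is a family $G$ of nonempty cubes with a complement $T$ such that
$$\operatorname{wd}(G)\le k,\qquad w(G)=O(1),\qquad\lambda(G)\le c'/k\ \text{ for some constant }c'<c, \tag{2}$$
$$\operatorname{wd}(T)\le(1-\eta)k,\qquad w(T)\le\gamma,\qquad\lambda(T)=O(1/k).$$
The constants may depend on $\gamma$ but not on $k$. The number $1$ is admissible: let $G$ be empty, and let $T$ be a single family holding only the empty cube.

**Lemma 11.** *Let $\gamma$ be admissible and let $0<a<c/\gamma$ be fixed. Suppose that for all large $k$ a family $B$ of nonempty cubes satisfies (1). Then for all large $k$ there is a family $G'$ of nonempty cubes that satisfies (2) and covers every assignment covered by $B$.*

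*Proof.* Let $(G,T)$ witness that $\gamma$ is admissible, and let $R$ be a constant power of two. Take $R$ copies of $(G,T)$, variable-disjoint from each other and from $B$. Let $G^*$ be the union of the copies of $G$, and $T^*$ the concatenation of the copies of $T$. Then $T^*$ is a complement of $G^*$ with weight at most $\gamma$, load $\lambda(T)/R$, and width at most $(1-\eta)k+\log R$.

Put $G'=G^*\cup(B\otimes T^*)$. By Lemma 7 it covers all assignments covered by $B$. It has weight $O(1)$ and, for large $k$, width at most $k$. Moreover,
$$k\lambda(G')\le\max\{a\gamma,\ c'+k\,w(B)\lambda(T)/R\}.$$
Since $k\,w(B)\lambda(T)=O(1)$, a large enough $R$ bounds this by a constant below $c$. ∎

*Proof of Theorem 1(a).* Let $\gamma$ be admissible and $0<a<c/\gamma$. Apply Lemma 11 to the family $B$ of Lemma 10. A complement of $B$ is also a complement of $G'$, so $e^{-(1-5\eta)a}$ is admissible.

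Let $\gamma_*$ be the infimum of the admissible numbers. If $\gamma_*>0$, then $\gamma_*\le e^{-(1-5\eta)a}$ for all $0<a<c/\gamma_*$. This gives
$$\gamma_*\ln(1/\gamma_*)\ge(1-5\eta)c>1/e,$$
but $x\ln(1/x)\le1/e$ for all $x>0$. Hence $\gamma_*=0$.

Now let $B$ be the cover of Lemma 9 with $r=1$ and $W\in(\eta k/16,\eta k/8]$. It satisfies (1) with $a=32/\eta$. Apply Lemma 11 with an admissible $\gamma<c/a$. The resulting family $G'$ is a cover that satisfies (2). By Lemma 5, $\mu(k,p,p)=O(2^k)$ for all $p\ge c\,2^k/k$.

Taking $c=(1+\varepsilon/2)/e$ proves the statement for $p$. The statement for $s$ follows with $p=\lfloor s/2\rfloor$. ∎

### 4.2 A lower bound at the threshold

Two clauses *clash* if one contains the negation of a literal of the other. In a formula $F$, let $\Gamma(C)$ be the set of clauses that clash with $C$, and put $\Gamma^+(C)=\Gamma(C)\cup\{C\}$. Set the variables independently at random, and let $p_C$ be the probability that $C$ is false. For $S\subseteq F$ define
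$$\Phi_S(z)=\sum_I\prod_{C\in I}(-zp_C),$$
where $I$ ranges over the subsets of $S$ with no clashing pair. For $C\in S$,
$$\Phi_S=\Phi_{S\setminus\{C\}}-zp_C\,\Phi_{S\setminus\Gamma^+(C)}. \tag{3}$$

We use two standard facts about the lopsided Local Lemma [10, 11]; see also [6].

1. If $\Phi_S(1)>0$ for all $S\subseteq F$, then $F$ is satisfiable.
2. If $z\geq0$, $0<x<1$, and $zp_C\le x(1-x)^{|\Gamma(C)|}$ for all $C$, then $\Phi_S(z)\ge(1-x)\Phi_{S\setminus\{C\}}(z)>0$ whenever $C\in S\subseteq F$.

*Proof of Theorem 1(b).* We may replace $s$ by the real number $(1+\varepsilon)s_k$. Let $F$ be an unsatisfiable $(k,s)$-formula with $m$ clauses, and let $\deg\ell$ count the occurrences of the literal $\ell$. Put
$$u=e2^{-k},\qquad y=\frac2{sk}=\frac u{1+\varepsilon},\qquad x=1-e^{-y}.$$
Make each literal $\ell$ false with probability $\frac12\big(1+\frac{\deg\ell-\deg\bar\ell}{sk}\big)$. Since $\deg\ell-\deg\bar\ell\le s-2\deg\bar\ell$, we get
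$$p_C\le2^{-k}\exp\Big(1-y\sum_{\ell\in C}\deg\bar\ell\Big)\le u(1-x)^{|\Gamma(C)|}.$$

So fact 2 applies for $0\le z\le z_0:=x/u$. By fact 1, some $\Phi_S$ has a zero in $(z_0,1]$. Let $z_1$ be the least such zero over all $S$. On $[0,z_1]$ all the $\Phi_S$ are nonnegative, so (3) gives $\Phi_F\le\Phi_S$ there. Hence $\Phi_F(z_1)=0$.

We have $\Phi_S'=-\sum_{C\in S}p_C\Phi_{S\setminus\Gamma^+(C)}$. Applying this twice shows that $\Phi_F$ is convex on $[0,z_1]$. By (3) and fact 2,
$$-z_0\Phi_F'(z_0)=\sum_{C\in F}\big(\Phi_{F\setminus\{C\}}(z_0)-\Phi_F(z_0)\big)\le m(e^y-1)\Phi_F(z_0).$$
By convexity, the tangent at $z_0$ is at most $0$ at $z_1$. Therefore
$$\frac1m\le\Big(\frac{z_1}{z_0}-1\Big)(e^y-1)\le\Big(\frac ux-1\Big)(e^y-1)=1-e^y(1-u)\le u-y+uy\le u(\varepsilon+u).\qquad∎$$

### 4.3 Exactly $2^k$ clauses

To reach weight exactly $1$ we need a partition. We first partition almost all assignments with small load. We then compose this construction with itself, so that the remaining assignments cost little extra width.

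Throughout this subsection $h$ is sufficiently large, $H=2^h$, $D=h^5H$, and $W$ is the power of two in $(8h^2H,16h^2H]$. In particular $2W\le D\le H^2$.

**Lemma 12.** *There are $W$ decision trees of depth at most $D$, with some leaves designated as accepting, such that:*

(i) *the accepting leaves come in pairs of siblings, labelled $0$ and $1$;*

(ii) *no assignment is accepted by two trees;*

(iii) *the accepting leaves have total weight at least $1-2^{-3h^2}$;*

(iv) *the accepting leaves that contain any given variable have total weight at most $h^2/(2H)$.*

*Proof.* Take $W$ cyclically ordered layers of $H$ vertices each. Every vertex has $h$ variables, which name its successor in the next layer. A *cycle* is again a closed walk of length $W$. Each of the $H^W$ possible cycles has $\log W+1$ private variables, which name a layer and a label.

Call a layer *good* if, for each $1\le\tau\le W$, its image after $\tau$ steps has at most $\lceil W/\tau\rceil$ vertices. Fix $\tau$ and put $n=\lceil W/\tau\rceil+1$. The $\tau$ steps use the variables of different layers. So $n$ given vertices stay distinct with probability at most
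$$\exp\Big(-\frac{\tau n(n-1)}{2H}\Big)\le e^{-4h^2n}.$$
Take a union bound over at most $H^n$ sets of vertices, and then over $\tau$. A given layer fails to be good with probability at most $WHe^{-4h^2}\le2^{-3h^2}$.

If a layer is good, the $W$-step map on it is constant. Then exactly one cycle is selected.

Tree $t$ computes the successive images of layer $t$ for $W$ steps, and rejects as soon as one is too large. If layer $t$ is good, the tree has found the unique cycle. It then reads that cycle's private variables, the label last. It accepts with that label if they name layer $t$.

The tree reads the successors of at most $H+\sum_{\tau<W}\lceil W/\tau\rceil=O(hW)$ vertices. So its depth is $O(h^2W)\le D$. Property (i) is clear, and (ii) holds because the cycle is unique. Tree $t$ accepts with probability $\Pr[t\text{ is good}]/W$, which gives (iii).

For a variable of a vertex $v$, the weight in (iv) is
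$$\frac1W\sum_t\Pr[\,t\text{ is good and tree }t\text{ reads }v\,].$$
Rotating the layers and permuting vertices within layers shows that this is the same for all $WH$ vertices. Its sum over $v$ is $O(hW)$, so it is $O(h/H)$. For a private variable the weight is at most $H^{-W}$, by (ii). ∎

A *labelled partition* is a partition whose cubes carry labels $0$, $1$ or $\bot$, where the labels $0$ and $1$ have equal total weight. Cubes labelled $0$ or $1$ are *proper*. The partition has *type* $(\alpha,\beta,\xi,\delta)$ if:

- proper cubes have size at most $\alpha$;
- $\bot$-cubes have size at most $\beta$ and total weight at most $\xi$;
- the proper cubes that contain any given variable have total weight at most $\delta$.

**Lemma 13.** *If there is a labelled partition of type $(\alpha,\beta,\xi,\delta)$, then there is one of type*
$$\big(D\alpha,\ \ W(D\alpha+\beta),\ \ D\xi+2^{-3h^2},\ \ \delta h^2/H\big).$$

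*Proof.* We may assume that the $\bot$-cubes have weight exactly $\xi$. Replace each variable $x$ of Lemma 12 by its own copy $P_x$ of the given partition. An assignment to the copies gives $x$ a value in $\{0,1,\bot\}$, namely the label of the covering cube of $P_x$.

For each accepting leaf $Q$, choose in all possible ways one cube of $P_x$ for every variable $x$ of $Q$, with the label that $Q$ prescribes for $x$. Each union of chosen cubes is a new proper cube, with the label of $Q$. Distinct accepting leaves prescribe opposite values to some variable, by (ii). So no assignment is covered by two new proper cubes.

The cubes that arise from $Q$ have total weight
$$\Big(\frac{1-\xi}2\Big)^{|Q|}\ge2^{-|Q|}(1-D\xi).$$
By (i) the two labels get equal weight. By (iii) the uncovered weight is at most $D\xi+2^{-3h^2}$. If $Q$ contains the variable $x$, the cubes from $Q$ that contain a given variable of $P_x$ weigh at most $\delta\,2^{1-|Q|}$. By (iv), these weights sum to at most $\delta h^2/H$.

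It remains to partition the uncovered assignments. Given an assignment, run all $W$ trees on the values in $\{0,1,\bot\}$, and abandon a tree when it reads $\bot$. The *record* of the assignment is the union of the covering cubes of all copies consulted. Every assignment covered by a record produces that same record, so the distinct records form a partition.

An assignment is covered by a new proper cube exactly when some run accepts. We take the records with no accepting run as the new $\bot$-cubes. Each run consults at most $D$ proper cubes and one $\bot$-cube, which gives the size bound. ∎

*Proof of Theorem 3.* The two literals of a single variable form a labelled partition of type $(1,0,0,1)$. Apply Lemma 13 to it $t$ times, where $1\le t\le h$. By induction, using $2W\le D$, the result has type
$$\big(D^t,\ \ 2WD^t,\ \ 2^{-3h^2}(1+D+\dots+D^{t-1}),\ \ (h^2/H)^t\big).$$
The third entry is at most $2^{-3h^2}H^{2t}\le H^{-t}$. We thus have a partition $P$ into nonempty cubes, with width at most $D^{t+1}$ and load at most $2(h^2/H)^t$.

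For large $k$, put $h=\lceil\sqrt{\log k\log\log k}\,\rceil$, and let $t$ be the largest integer with $D^{t+1}\le k$. Then $1\le t\le(\log k)/h\le h$. Since $k<D^{t+2}$,
$$k\lambda(P)\le2h^{7t+10}H^2=2^{O(\sqrt{\log k\log\log k})}.$$
As $w(P)=1$, Lemma 5 and the counting bound complete the proof. ∎

## 5 Formulas with one positive occurrence

Write $(k)_j=k(k-1)\cdots(k-j+1)$ and $a_k=\sum_{j=0}^k(k)_j$. Then $a_0=1$, and $a_k=ka_{k-1}+1=\lfloor e\,k!\rfloor$ for $k\ge1$.

Let $U_0=\{\square\}$. To obtain $U_k$, take a clause $\{x_1,\dots,x_k\}$ and $k$ variable-disjoint copies of $U_{k-1}$, and add $\bar x_i$ to every clause of the $i$th copy. By induction, $U_k$ is an unsatisfiable $(k,1,a_{k-1})$-formula with $a_k$ clauses.

### 5.1 The exact value for large $q$

*Proof of Theorem 4(a).* The formula $U_k$ gives the upper bound. For the lower bound, let $F$ be an unsatisfiable $(k,1,q)$-formula. Call $B$ a *parent* of $C$ if some variable is positive in $B$ and negative in $C$. Define *ancestors* by transitivity. Let $d(C)$ be the number of positive literals of $C$, and let $\operatorname{anc}(C)$ be the number of its ancestors.

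Let every clause with $d(C)>0$ choose one of its positive variables, uniformly and independently. Repeatedly declare a clause *active* if each variable that is negative in it has been chosen by a clause already active. Then set to true exactly the variables chosen by active clauses. This satisfies all inactive clauses, and all active clauses with $d(C)>0$. Hence some active clause has $d(C)=0$.

Call a clause *live* if it is active with positive probability. A variable is positive in at most one clause, so all parents of an active clause became active before it. A clause chooses only one variable, so different negative literals of a live clause have different parents. Thus every live $C$ satisfies
$$d(C)\ge k-\operatorname{anc}(C).$$

For live $C$, let $\pi(C)$ be the product of $d(B)$ over its ancestors $B$. For $C$ to be active, each ancestor must make one prescribed choice. So $\Pr[C\text{ is active}]\le1/\pi(C)$, and
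$$|F|\ge\mathbb E\sum_{C\text{ active}}\pi(C).$$

We claim that if $C$ is live and $n=\min\{k,\operatorname{anc}(C)\}$, then the sum of $\pi$ over $C$ and its ancestors is at least $\sum_{j=0}^n(k)_j$. An active clause with $d(C)=0$ has $n=k$, so the claim gives $|F|\ge a_k$.

We use induction on $\operatorname{anc}(C)$; the case $n=0$ is trivial. List the ancestors as $B_0,B_1,\dots$ so that each follows its own ancestors. Then $d(B_i)\ge\max\{1,k-i\}$. Let $B$ be the last one, and put $n'=\min\{k,\operatorname{anc}(B)\}$. If $n'=n$, the claim for $B$ suffices. Otherwise $d(B)\geq k-n'$, and
$$\pi(C)\ge(k)_{n-1}(k-n')=(k)_n+(n-1-n')(k)_{n-1}\ge\sum_{j=n'+1}^n(k)_j .$$
Adding the claim for $B$ completes the induction. ∎

### 5.2 Smaller formulas outside MU(1)

**Lemma 14.** *For all $k\geq2$, all $q$, and $0\le j<k$,*
$$\mu_1(k,1,q)\ge2a_k-1-kq\qquad\text{and}\qquad\mu_1(k,1,q)\ge(j+1)\,k!-j!\,kq .$$

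*Proof.* Consider a formula in $\mathrm{MU}(1)$ with one positive occurrence per variable. Its clauses form the nodes, and its variables the edges, of a rooted tree with two properties. The positive literals of a clause are the edges to its children, and its negative literals are edges on its path to the root. This follows by induction on disjunctive splitting: attach the root of $F_2$ below the clause of $F_1$ that receives the new variable.

Now let $F$ be a $(k,1,q)$-formula of this kind. Let $N_i$ count its clauses at depth $i$, so that $N_0=1$ and $N_1=k$. For $i\ge1$, let $\sigma_i$ count those that contain a variable of the root. Then $\sum_i\sigma_i\le kq$.

A clause at depth $i\ge1$ has at most $i$ negative literals, and at most $i-1$ if it contains no variable of the root. So for $1\le i\le k$ we have $N_i\ge(k)_i$ and
$$N_{i+1}+\sigma_i\ge(k-i+1)N_i. \tag{4}$$
Summing (4) gives
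$$|F|+kq\ge1+k+\sum_{i=1}^k\big((k)_{i+1}+(k)_i\big)=2a_k-1 .$$
For the second bound, multiply (4) by $(k-i)!$ and sum over $k-j\le i\le k$. The sum telescopes and gives
$$N_{k+1}+j!\,kq\ge(j+1)!\,N_{k-j}\ge(j+1)\,k!.\qquad∎$$

Outside $\mathrm{MU}(1)$, a cover of small load can spread the occurrences over many positive clauses.

**Lemma 15.** *Let $k\ge2$ and $\kappa=\lceil k/2\rceil$. Let $A$ be a cover by nonempty cubes, with $n$ variables and width at most $k$. Suppose that*
$$q\ge\sum_{Q\in A,\ \ell\in Q}\kappa^{|Q|-1}a_{k-|Q|}\quad\text{for every literal }\ell.$$
*Then $\mu(k,1,q)\le n+\sum_{Q\in A}\kappa^{|Q|}a_{k-|Q|}$.*

*Proof.* For each variable $y$ of $A$, take a positive clause on $k$ new variables. Divide it into sets $X_y$ and $X_{\bar y}$ of size at most $\kappa$. For each $Q\in A$ and each choice of variables $x_\ell\in X_\ell$, one for every $\ell\in Q$, take a new copy of $U_{k-|Q|}$. Add the $|Q|$ literals $\bar x_\ell$ to each of its clauses.

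Suppose an assignment satisfies the $n$ positive clauses. Then for every $y$ it sets a variable of $X_y$ or of $X_{\bar y}$ to true. Since $A$ is a cover, there is a $Q\in A$ such that $X_\ell$ contains a true variable for all $\ell\in Q$. The corresponding copy of $U_{k-|Q|}$ contains a false clause. So the formula is unsatisfiable.

The size bound is immediate, and every variable occurs positively once. A variable of $X_\ell$ occurs negatively at most $q$ times by hypothesis. A variable of a copy occurs negatively at most $a_{k-|Q|}\le q$ times. ∎

*Proof of Theorem 4(b).* Use the well-known partition $\{000,\ 111,\ 01{*},\ {*}01,\ 1{*}0\}$ of $\{0,1\}^3$, where $*$ marks an unassigned variable. Every literal lies in one cube of size $2$ and one of size $3$.

Put $a=a_{11}$, so that $a_{12}=12a+1$ and $a_{14}=2184a+197$. Let $k=14$ and
$$q=7a_{12}+49a_{11}=133a+7>2^{14}>f(14).$$
Lemmas 15 and 14 give
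$$\mu(14,1,q)\le3+147a_{12}+686a_{11}=2450a+150,$$
$$\mu_1(14,1,q)\ge2a_{14}-1-14q=2506a+295.\qquad∎$$

*Proof of Theorem 4(c).* Take the cover $A$ of Lemma 9 with $W=\Theta(k^{2/5})$ and $r=\Theta(\log k)$. It has weight at most $1+o(1)$ and load $O(k^{-2/5}\log k)$. It has at most $4W2^{4W}w(A)=o(k!)$ variables.

Uniformly for $i\le4W=o(\sqrt k)$, we have $(2\kappa)^i/(k)_i=1+o(1)$. Since $a_{k-i}\le e\,(k-i)!$, this gives
$$\kappa^ia_{k-i}\le(e+o(1))\,2^{-i}\,k!.$$
So the sums in the hypothesis of Lemma 15 are $O(\lambda(A)\,(k-1)!)$, which is below $q$ for large $k$. The lemma yields $\mu(k,1,q)\le(e+o(1))\,k!$, and part (a) gives the matching lower bound.

Let $j$ be the largest integer with $j!\le k^{1/3}$, so that $j=\Theta(\log k/\log\log k)$. Then $j!\,kq\le k!$, and Lemma 14 gives $\mu_1(k,1,q)\ge j\cdot k!$. ∎

## 6 Conclusion

For large $k$, any fixed relative margin above the threshold brings the smallest unsatisfiable formula down to $\Theta(2^k)$ clauses, and a vanishing margin does not. Restricting to deficiency one costs an exponential factor when $(1+\varepsilon)f(k)\le s=O(f(k))$. For $(k,1,q)$-formulas it can cost an unbounded factor.

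Three questions remain open.

- How fast must the constant $K$ of Theorem 1 grow as $\varepsilon\to0$? Our lower bound has order $1/\varepsilon$.
- Can $\mu(k,s)=2^k$ hold with $s=O(2^k/k)$?
- What is the least $k$ for which $\mu(k,1,q)<\mu_1(k,1,q)$ for some $q$? By [13] and Theorem 4(b), among $k\geq3$ it lies between $4$ and $14$.
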